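# A time-memory lower bound for region enumeration in the Single Source Weber Problem with Limited Distances

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exact algorithms for the Single Source Weber Problem with Limited Distances (SSWPLD) enumerate the regions into which $n$ circumferences divide the plane. Righini showed that the regions can be enumerated, once each, in $O(n^2\log n)$ time, with no extra cost for degenerate intersections, where three or more circumferences meet. His algorithm uses quadratic memory. This paper determines, up to logarithmic factors, how far the memory can be reduced when the input is read-only, the output is write-only and the data are rational numbers of $O(\log n)$ bits.

Every enumeration algorithm with $M\ge\log_2 n$ bits of memory needs $\Omega(n^2+n^3/M^2)$ time in the worst case, even if it is randomized and is allowed $10^{-7}n^2$ repetitions. The bound is unconditional and it is caused by degeneracy: without degenerate intersections, $O(n^2)$ time and $O(\log n)$ bits suffice for an enumeration with at most $n$ repetitions. A nearly matching randomized algorithm is also given. In particular, it enumerates all covering subsets, never repeating a region, in $O(n^2\log n)$ expected time with $O(\sqrt{n\log n})$ words.

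*Keywords: Weber problem, degeneracy, time-space trade-off.*

## 1 The problem

An instance of the SSWPLD consists of a set $\mathcal N=\{1,\dots,n\}$ of distinct circumferences in $\Re^2$, with centers $O_i$, radii $r_i>0$ and weights $w_i>0$. Writing $d$ for the Euclidean distance, one must compute

$$z=\min_{X\in\Re^2}\sum_{i\in\mathcal N}w_i\min\{d(O_i,X),r_i\}.$$

A *region* is a connected component of the plane deprived of the circumferences. The set $R$ of regions has at most $n^2-n+2$ elements. The *subset* of a region is the set $Q\subseteq\mathcal N$ of circumferences that enclose it. The SSWPLD reduces to one ordinary Weber problem for each such subset.

Let $V$ be the set of points that lie on at least two circumferences. For $P\in V$, let $T_P$ be the set of circumferences through $P$ and let $S_P$ be the set of those strictly covering $P$. An instance is *degenerate* if $|T_P|\ge3$ for some $P$.

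Drezner et al. [11] and Aloise et al. [2] enumerate the regions in $O(n^3)$ time, computing $S_P$ at each intersection. Venkateshan [21] found that these algorithms can fail on degenerate instances and corrected them at the price of $O(n^4)$ time. Righini [20] reduced the time to $O(n^2\log n)$ and eliminated repetitions. He concluded that degeneracy does not make the enumeration harder.

Righini's algorithm stores and sorts all intersections, using $\Theta(n^2)$ words in the worst case. Its time is within a logarithmic factor of the worst-case output size, so the resource that can still be reduced substantially is memory. Here we ask how much memory his guarantees require. As in [20], the time spent on the ordinary Weber problems is not counted.

**Output.** We call *arcs* the upper and lower halves of the circumferences. An *entry* denotes a region in one of two ways. It is either a point of the region, or a pair $(P,a)$, where $a$ is an arc and $P$ is a point of $a$ other than its right endpoint. The pair denotes the region immediately above $a$, immediately to the right of $P$.

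Entries are expressed through geometric data. An algorithm that uses indices of circumferences instead can replace them by the data with $O(1)$ extra steps per entry. A list of entries is *complete* if the subset of every region is also the subset of a region in the list.

**Model.** We use the limited workspace model [3]. The input is a read-only array with one record per circumference and with random access. The output is a write-only stream. The data are rational numbers of $O(\log n)$ bits.

Upper bounds refer to a machine with words of $O(\log n)$ bits. Every point we handle is determined by $O(1)$ circumferences, so each geometric test is decided exactly in constant time.

For lower bounds we only assume that the entire memory has $M\ge\log_2n$ bits and that each step reads at most one record and writes at most one entry. Any other computation is free.

**Results.** Consider the task of writing a complete list with at most $|R|+n$ entries. Section 2 shows that it takes $O(n^2)$ time and $O(\log n)$ bits on non-degenerate instances, but $\Omega(n^2+n^3/M^2)$ time in general. Thus, with logarithmic memory, degeneracy increases the time by a factor $\Omega(n/\log^2n)$. Moreover, Righini's running time cannot be attained with $o(\sqrt{n/\log n})$ bits.

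Section 3 describes a randomized algorithm that attains this running time, in expectation, with $O(\sqrt{n\log n})$ words. It matches the lower bound within a factor $O(\log^4n)$ whenever $M$ exceeds a constant times $\log^2n$.

**Earlier work.** A plane sweep needs only linear memory [5, 7]. For lines, quadratic time and linear memory suffice [12], also in degenerate cases [19]. Sweeps with sublinear memory are studied in [13], and a quadratic algorithm for 3SUM with about $\sqrt n$ memory is given in [17]. Burnikel et al. [8] pointed out that undoing a perturbation can be a substantial part of handling degeneracy. I am not aware of an earlier time-space lower bound that separates degenerate from non-degenerate arrangements.

The lower bound divides the computation into blocks, following Borodin and Cook [6]. This method gives $\Omega(n^2/M)$ time for sorting and for finding unique elements [4], and it has been applied to many algebraic problems [1]. Usually one shows that a block with many outputs probably contains a wrong one. That argument is not available here, because an entry is not wrong by itself: an error is an omission or a repetition in the list as a whole. We show instead that every block with many outputs has a statistical bias that a correct list cannot have.

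## 2 A lower bound for degenerate intersections

**Non-degenerate instances.** We first show that these instances need almost no memory.

**Theorem 1** *For non-degenerate instances, a complete list with at most $|R|+n$ entries can be written in $O(n^2)$ time with $O(\log n)$ bits. Within the same bounds, $V$ can be listed without repetitions.*

*Proof.* The set $V$ is listed by examining all pairs of circumferences. For the regions, write the following entries:

1. a point to the left of all circumferences;
2. for each circumference, its leftmost point paired with its lower arc;
3. for each common point $P$ of two circumferences that both continue to the right of $P$, the pair $(P,a)$, where $a$ is found by taking the highest arc of each circumference leaving $P$ to the right and choosing the lower of these two.

All vertices have degree 4, so Euler's formula gives $|R|\ge|V|+2$. The number of entries is at most $1+n+|V|\le|R|+n$.

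Consider a bounded region and let $x_0$ be the infimum of its abscissae. Immediately to the right of $x_0$, the region contains the strip between two consecutive arcs $a<b$. These arcs meet at a point $P$ of abscissa $x_0$, since otherwise the region would extend further left. If $a$ is a lower arc starting at $P$, then $(P,a)$ is written by rule 2. Otherwise $a$ and $b$ belong to different circumferences and $(P,a)$ is written by rule 3. $\square$

**The hard instances.** It is convenient to describe them through lines. The inversion $X\mapsto X/|X|^2$ maps the line $u\cdot X=t$, with $t\ne0$, to the circumference with center $u/(2t)$ and radius $|u|/(2|t|)$. The cells of an arrangement of such lines correspond bijectively to the regions. Distinct cells are separated by a line, so the corresponding regions have distinct subsets. A complete list must therefore contain every region.

Let $n$ be large, $m=\lfloor n/88\rfloor$ and $N=24m$. Let $u_1,\dots,u_7$ be the vectors

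$$(1,0),\ (0,1),\ (3,4),\ (4,3),\ (5,12),\ (12,5),\ (8,15).$$

The *candidates* of family $f$ are the $N$ lines $u_f\cdot X=t$, for $t=1,\dots,N$. A random instance consists of:

- for each family independently, $N/2$ distinct candidates, chosen uniformly and stored in uniformly random order;
- the $4m$ fixed lines $x=j\pm\frac1{24}$ and $y=j\pm\frac1{24}$, for $j=1,\dots,m$;
- the fixed lines $x=-j$, for $j=1,\dots,n-88m$.

All weights are 1. The vectors $u_f$ have integer length, so all centers and radii are rational numbers of $O(\log n)$ bits.

For each point $p$ of the grid $G=\{1,\dots,m\}^2$, let the *box* $B_p$ be the square $p+(-\frac1{24},\frac1{24})^2$. Exactly one candidate of each family passes through $p$. Let $c_p$ be the number of these seven candidates that are present in the instance.

**Observation 1** *The box $B_p$ contains exactly $g(c_p)$ cells, where $g(0)=1$ and $g(c)=2c$ for $c\ge1$. The point $p$ corresponds to an element of $V$ if and only if $c_p\ge2$.*

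Indeed, $B_p$ is a cell of the fixed lines. Since $|u_f\cdot(X-p)|<1$ for all $X\in B_p$, the only candidates that meet $B_p$ are those through $p$.

Suppose that $h_f\le N/2$ records of each family $f$ have been read. In the *independent model*, the lines that were read are present, and every other candidate of family $f$ is present independently with probability

$$\pi_f=\frac{N/2-h_f}{N-h_f}.$$

Note that $|\pi_f-\frac12|\le h_f/N$.

**Observation 2** *Given the records that were read, any event concerning the set of present lines has probability at most $(N+1)^7$ times its probability in the independent model.*

The true distribution is the independent model conditioned on each family having exactly $N/2$ lines. For each family, this requires a binomial variable to equal its mean. An integer mean is a most likely value, so it has probability at least $1/(N+1)$.

We shall use McDiarmid's inequality [18]. Let $Z$ be a function of independent variables, and suppose that changing variable $\ell$ changes $Z$ by at most $b_\ell$. Then, for $\lambda>0$, each of the events $Z\ge\mathbb EZ+\lambda$ and $Z\le\mathbb EZ-\lambda$ has probability at most $\exp(-2\lambda^2/\sum_\ell b_\ell^2)$.

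**The score.** We give a grid point $p$ the score $\phi(c_p)$, where

$$\phi(0)=20,\quad\phi(1)=-10,\quad\phi(2)=4,\quad\phi(3)=-1,\quad\phi(c)=0\ \text{ for }c\ge4.$$

The score of a multiset of grid points is the sum of the scores of its elements. We also set $g'(c)=1$ for $c\ge2$ and $g'(c)=0$ otherwise.

The next lemma says that a correct list has positive expected score, whereas knowing that some lines are present, and that at most one is absent, never gives a point positive expected score. It is a linear programming certificate of the kind used for conical juntas [14].

**Lemma 1** *Let $c$ be the sum of seven bits.*

*(i) If $a$ bits are fixed to 1, $b\le1$ bits are fixed to 0 and the others are independent and unbiased, then $\mathbb E\,\phi(c)\le0$.*

*(ii) If all bits are independent and unbiased, then $\mathbb E[g(c)\phi(c)]=6/128$ and $\mathbb E[g'(c)\phi(c)]=49/128$.*

*Proof.* The expectation in (i) is a positive multiple of $\sum_j\binom{7-a-b}{j}\phi(a+j)$. This sum vanishes for $a\ge4$. Its other values are the following.

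| | $a=0$ | $a=1$ | $a=2$ | $a=3$ |
|---|---|---|---|---|
| $b=0$ | $20-70+84-35=-1$ | $-10+24-15=-1$ | $4-5=-1$ | $-1$ |
| $b=1$ | $20-60+60-20=0$ | $-10+20-10=0$ | $4-4=0$ | $-1$ |

For (ii), the sums over the 128 outcomes are $20-140+336-210=6$ and $84-35=49$. $\square$

We now show that a short computation is very unlikely to find a large multiset with a high score. A *decision tree* of depth $h$ adaptively reads at most $h$ records and returns an answer determined by what it has read. Set $\gamma=1/1500$.

**Lemma 2** *There are constants $\varepsilon,\beta>0$ with the following property. Let a decision tree of depth at most $\varepsilon N$ return a multiset of points of $G$, each with multiplicity at most 14. Let $k$ be the size of the multiset and $\Phi$ its score. Then, for every $k_0\ge1$,*

$$\Pr[\Phi>\gamma k+20k_0]\le(N+1)^7e^{-\beta\sqrt{k_0}}.$$

*Proof.* Take $\varepsilon=\gamma/840$ and a constant $C>0$ with $6860/C^2\le\gamma/4$. Condition on a leaf of the tree, so that the multiset is fixed. If $k\le k_0$, then $\Phi\le20k_0$. Otherwise, by Observation 2, it suffices to prove that $\Pr[\Phi>\gamma k]\le e^{-\beta\sqrt k}$ in the independent model.

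For each candidate $\ell$, let $k_\ell$ be the number of elements of the multiset that lie on it. Then $\sum_\ell k_\ell=7k$. Call $\ell$ *heavy* if $k_\ell>C\sqrt k$. There are at most $7\sqrt k/C$ heavy candidates. Condition also on the presence or absence of each of them.

Two lines share at most one point. Hence at most

$$14\cdot\tfrac12\left(7\sqrt k/C\right)^2=343k/C^2$$

elements lie on two or more heavy candidates. Their total score is at most $6860k/C^2\le\gamma k/4$.

Consider any other element. At most one of its seven candidates is fixed to be absent. Each candidate that is not fixed is present independently, with probability within $\varepsilon$ of $\frac12$. Replacing these probabilities by $\frac12$ changes the distribution by at most $7\varepsilon$ in total variation. Since $-10\le\phi\le20$, Lemma 1(i) bounds the expected score of the element by $210\varepsilon=\gamma/4$. Therefore the conditional expectation of $\Phi$ is at most $\gamma k/2$.

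Changing the presence of a candidate $\ell$ changes $\Phi$ by at most $30k_\ell$. Summing over the candidates that are not heavy,

$$\sum_\ell(30k_\ell)^2\le900\cdot C\sqrt k\cdot7k.$$

McDiarmid's inequality with $\lambda=\gamma k/2$ gives the required bound, with $\beta=\gamma^2/(12600\,C)$. $\square$

### 2.1 Computational complexity

**Theorem 2** *Consider either of the following tasks:*

*(a) writing a complete list with at most $|R|+10^{-7}n^2$ entries;*

*(b) writing a list of at most $|V|+10^{-7}n^2$ points that includes all points of $V$.*

*In the model of Section 1, suppose that a randomized algorithm with $M\ge\log_2n$ bits performs the task within $\tau$ steps, with probability at least $1/2$, on every instance with $n$ distinct circumferences. Then*

$$\tau=\Omega\left(n^2+\frac{n^3}{M^2}\right).$$

*Proof.* We start with task (a). By averaging, we can fix the random choices of all steps so that the resulting deterministic algorithm succeeds with probability at least $1/2$ on the random instance. Every box requires an entry, so $\tau\ge m^2$. We may assume that $\tau\le n^3$ and that $n\le89m$, which gives $10^{-7}n^2\le m^2/1000$.

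Divide the computation into $L=\lceil\tau/h\rceil\le2\tau/h$ blocks of $h=\lfloor\varepsilon N\rfloor$ steps. Charge an entry to $p\in G$ if it denotes a cell in $B_p$. The boxes are the same in all instances, so the charge is determined by the entry alone. In each block, *retain* only the first 14 entries charged to each point.

The number of a block and the memory content at its start define a decision tree of depth $h$. It returns the multiset of the points charged by the retained entries. There are at most $n^32^M$ such trees. Since $M\ge\log_2n$, we can choose $k_0=O(M^2)$ such that

$$n^32^M(N+1)^7e^{-\beta\sqrt{k_0}}\le\tfrac18 .$$

By Lemma 2, with probability at least $7/8$ all these trees satisfy

$$\Phi\le\gamma k+20k_0.\tag{1}$$

In that case (1) holds, in particular, for every block of the actual computation.

Next, let $Z=\sum_{p\in G}g(c_p)\phi(c_p)$. In the independent model with no record read, Lemma 1(ii) gives $\mathbb EZ\ge3m^2/64$. Each of the $168m$ candidates contains at most $m$ grid points and $|g\phi|\le20$, so each candidate affects $Z$ by at most $40m$. By McDiarmid's inequality and Observation 2,

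$$Z\ge m^2/32\tag{2}$$

fails with probability at most $(N+1)^7e^{-\Omega(m)}$, which is below $1/8$ for large $n$.

Hence there is an instance on which the algorithm succeeds and both (1) and (2) hold. On this instance, let $y_p$ be the total number of retained entries charged to $p$. At least $g(c_p)$ entries are charged to $p$, and an entry is discarded only after $14\ge g(c_p)$ have been retained. Thus $y_p\ge g(c_p)$. Every cell outside the boxes also requires an entry, so

$$\sum_p\bigl(y_p-g(c_p)\bigr)\le m^2/1000,\qquad\text{and hence}\qquad\sum_py_p\le15m^2.$$

By (2) and $\phi\ge-10$, the total score satisfies

$$\sum_py_p\phi(c_p)\ge\frac{m^2}{32}-\frac{10m^2}{1000}\ge\frac{m^2}{50}.$$

On the other hand, summing (1) over the blocks gives

$$\sum_py_p\phi(c_p)\le15\gamma m^2+20k_0L=\frac{m^2}{100}+20k_0L.$$

Therefore $L\ge m^2/(2000k_0)$ and $\tau\ge hL/2=\Omega(n^3/M^2)$.

For task (b), charge an output point to $p$ when it is the image of $p$ under the inversion, and replace $g$ by $g'$. The fixed lines alone produce at least $4m^2$ points of $V$, so again $\tau\ge m^2$. The rest of the proof is unchanged. $\square$

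For large $n$ we have $n\le10^{-7}n^2$, so Theorem 2 applies to both tasks of Theorem 1. Task (b) is a weak form of Step 1 in [20], where coincident intersections are merged by sorting.

**Covering circumferences.** Righini identified the computation of the sets $S_P$ as the bottleneck of the earlier algorithms. With logarithmic memory this step needs nearly cubic time even without degeneracy, and even if only cardinalities are required. Here the usual form of the block argument suffices.

**Theorem 3** *In the same model, writing a list of correct pairs $(P,|S_P|)$ that includes every $P\in V$, with success probability at least $1/2$, takes $\Omega(n^2+n^3/M^2)$ steps in the worst case. This holds for non-degenerate instances and with repetitions allowed.*

*Proof.* Let now $m=\lfloor n/4\rfloor$ and take two centers at distance $2m$. Around center $e\in\{1,2\}$ place $m$ circumferences with radii $2m+j$ and $m$ circumferences with radii $2m+\xi_{e,i}+i/(m+1)$, for $i,j=1,\dots,m$. The $\xi_{e,i}$ are independent and uniform in $\{1,\dots,m\}$. Add at most three isolated circumferences far away. The instance is non-degenerate.

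Let $P_{jl}$ be one of the two points at distances $2m+j$ and $2m+l$ from the centers, and let $Y_e(j)=|\{i:\xi_{e,i}\ge j\}|$. Then

$$|S_{P_{jl}}|=2m-j-l+Y_1(j)+Y_2(l).$$

Consider a leaf of a decision tree of depth $\lfloor m/2\rfloor$ that gives values for at least $k^2$ distinct points $P_{jl}$. One of the two indices, say $j$, takes at least $k$ values $j_1<\dots<j_k$. Set $j_{k+1}=m+1$ and condition also on all $\xi_{2,i}$. The answers then prescribe how many of the $\nu\ge m/2$ unread variables $\xi_{1,i}$ fall in each of the $k$ intervals $[j_a,j_{a+1})$.

Replace $\nu$ by a Poisson variable of mean $\nu$, which equals $\nu$ with probability at least $1/(3\sqrt m)$. The $k$ counts become independent Poisson variables of mean at least $1/2$. Each of them takes any prescribed value with probability at most $e^{-1/2}$. So the answers are all correct with probability at most $3\sqrt m\,e^{-k/2}$.

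Fix the random choices and take a union bound over blocks and memory contents, as in Theorem 2. For some $k=O(M)$ this gives a successful computation in which every block of $\lfloor m/2\rfloor$ steps reports fewer than $k^2$ distinct points $P_{jl}$. All $m^2$ of them must be reported, and the bound follows. $\square$

## 3 A nearly optimal algorithm

Let $s$ be an integer with $\log_2n\le s\le\sqrt{n\log_2n}$. The algorithm uses $O(s)$ words and has four steps. Step 1 draws a sample of the circumferences. Step 2 uses it to divide the plane into trapezoids, each met by at most $s$ circumferences, and joins them into chains. Step 3 enumerates the regions that lie within a single chain. Step 4 deals with the remaining regions.

Random sampling of this kind is due to Clarkson and Shor [10], and it was used with limited workspace in [16]. The additional difficulty here is to avoid repetitions when neither the decomposition nor the previous output can be stored.

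### 3.1 Step 1: Sampling the circumferences

The sample may not fit in memory, so it is represented by arithmetic progressions, as in [9]. Choose a prime $q\in[n,2n]$ and identify $\mathcal N$ with a set of residues modulo $q$. For independent uniform residues $\alpha$ and $\alpha'$, consider the terms

$$\alpha+j\alpha'\bmod q,\qquad0\le j<\lceil2q/s\rceil .$$

They are uniform and pairwise independent. The number of terms in a given set of more than $s$ indices has mean $\mu\ge2$ and variance at most $\mu$. By Chebyshev's inequality, the set is missed with probability at most $1/2$.

The sample consists of the circumferences indexed by $\Theta(\log n)$ independent progressions. It is stored in $O(\log n)$ words and it can be scanned in $O(\rho)$ time, where

$$\rho=\Theta(n\log n/s)=O(n)$$

is the total number of terms. When a circumference must be processed only once, one more scan tells whether it has occurred earlier.

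### 3.2 Step 2: Building trapezoids and chains

Take an axis-parallel rectangle, the *frame*, with all circumferences in its interior. Its horizontal sides are treated as sampled arcs. The unbounded region is identified with its part inside the frame, which is connected.

A *critical point* is a common point of two sampled circumferences or an *extreme* point, that is, the leftmost or rightmost point of a sampled circumference. From each critical point, draw open vertical segments upwards and downwards until the next sampled arc. These segments are the *walls*. A wall is a *fence* if one of its endpoints is an extreme point, and a *door* otherwise. The vertical sides of the frame also count as fences.

Walls and sampled arcs divide the frame into *trapezoids*

$$\{(x,y):x'<x<x'',\ a(x)<y<b(x)\},$$

whose *floor* $a$ and *ceiling* $b$ are sampled arcs. There are $O(\rho^2)$ walls and trapezoids, but only $O(\rho)$ fences. The *sides* of a trapezoid are the two open vertical segments, possibly empty, that bound it.

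**Observation 3** *A non-empty side is either a single door or a union of fences and finitely many points. Each door is the entire right side of one trapezoid and the entire left side of another.*

Indeed, a sampled circumference can meet a side only at an extreme point, since otherwise it would enter the trapezoid. If the side contains such points, they divide it into fences. If it contains none, it is a single door or fence. The second statement follows from the first.

Gluing the trapezoids along the doors therefore produces disjoint left-to-right sequences, which we call *chains*. A chain is bounded by sampled arcs and fences.

Given a floor $a$ and a left abscissa $x'$, one scan of the sample finds the ceiling $b$. A second scan finds $x''$. This is the first abscissa after $x'$ of a critical point on $a$ or $b$, of an extreme point between them, or of the right side of the frame. Following each sampled arc as a floor, all trapezoids are thus generated once each, in $O(\rho)$ time per trapezoid. Further scans decide whether a side is a door and find the trapezoid beyond it. Hence each chain can be followed once, starting from its first trapezoid.

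**Lemma 3** *With probability at least $1/2$, every trapezoid is met by at most $s$ circumferences. In this case every wall is met by at most $2s$ circumferences.*

*Proof.* Over all samples there are $O(n^6)$ possible trapezoids, since each is determined by two arcs and by two of $O(n^2)$ abscissae. A trapezoid occurs only if none of the circumferences meeting it is sampled. If there are more than $s$ of these, each progression misses them with probability at most $1/2$. A union bound proves the first statement, for a suitable number $\Theta(\log n)$ of progressions. A circumference that meets a wall enters one of the two adjacent trapezoids, which proves the second. $\square$

The property is checked with one scan of the input per trapezoid. Step 1 is repeated until it holds.

### 3.3 Step 3: Sweeping the chains

The trapezoids of each chain are processed from left to right. For each of them, one scan loads the circumferences that meet it. Their arcs are clipped to the trapezoid, giving $O(s)$ curves. These are swept by a vertical line [5], together with the floor and the ceiling. The event queue keeps only endpoints and intersections of currently adjacent curves, so $O(s)$ words suffice [7].

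Call *gaps* the intervals of the sweep line between consecutive curves. Events are processed in lexicographic order. At an event point the arriving curves are removed, and the leaving curves are inserted in the order given by their tangents and radii, as in [20]. Gaps between arriving curves end and gaps between leaving curves begin. If no curve arrives, one gap is split. If no curve leaves, two gaps are merged.

Every gap points to a *tag*, which holds an entry, a flag and the number of gaps pointing to it. Tags are maintained by the following rules.

**Rule 1.** A gap that begins at $P$ with lower arc $a$ receives a new tag with entry $(P,a)$. The two parts of a split gap keep its tag. When gaps are merged their tags are united, keeping either entry and any flag.

**Rule 2.** At a door, gaps of limiting length zero end or begin. The other gaps on the two sides are joined whenever their limiting intervals overlap in a segment of positive length. Tags are united and inherited accordingly.

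**Rule 3.** At the first side of a chain all gaps begin, and at the last side all gaps end. At these two sides, the tags of the gaps of positive limiting length are flagged. A flagged tag needs no entry.

**Rule 4.** When the last gap of a tag ends, the tag is discarded. Its entry is written unless the tag is flagged.

**Lemma 4** *Step 3 writes exactly one entry for every region that meets no fence, and none for the other regions.*

*Proof.* Call *pieces* the connected components of a chain deprived of all circumferences. Rules 1 and 2 record exactly the connections between gaps before and after each event or door. By induction, two gaps share a tag if and only if they are connected in the part of the chain already swept. Rule 4 is therefore applied once per piece. The tag is then flagged if and only if the piece is adjacent to a segment of a fence.

The circumferences meet such a segment in finitely many points, so the region of a flagged piece meets a fence. A path within a region can leave a chain only through a fence. Hence an unflagged piece is an entire region, and this region meets no fence. $\square$

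### 3.4 Step 4: Comparing the fences

The circumferences cut each fence into $O(s)$ open *intervals*, each lying in one region. The fences are generated from the extreme points in a fixed order, in $O(\rho)$ time each. It does no harm if a fence is generated more than once. Intervals are ordered by fence and, within a fence, from bottom to top. Algorithm 1 writes one entry for each distinct subset occurring among them.

**Algorithm 1** The enumeration of the subsets that occur on fences.

```
1: procedure Fences
2:     for each fence F do
3:         compute the intervals of F
4:         for each fence F' up to and including F do
5:             cancel each interval of F that has the same subset
                   as an earlier interval belonging to F'
6:         write the midpoints of the remaining intervals of F
```

**Lemma 5** *Line 5 can be executed in $O(n+s\log s)$ time with $O(s)$ words.*

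*Proof.* One scan loads the $D\le4s$ circumferences that meet $F$ or $F'$. It also checks whether some other circumference encloses exactly one of the two fences, in which case nothing is cancelled. Otherwise, subsets can be compared as binary vectors indexed by the loaded circumferences.

Sort the intersections along the two fences. Move up $F'$ and, if the fences differ, jump to $F$ and move up $F$. This describes all relevant vectors by a sequence of single flips, in which each coordinate is flipped at most five times.

We give these vectors integer names, equal exactly when the vectors are equal, by the renaming technique of [15]. Split the coordinates into two halves and recursively name the vectors described by the flips in each half. Every full vector then has a pair of names. Bucket sorting replaces the pairs by single names of magnitude $O(D)$. The recursion takes $O(D\log D)$ time and $O(D)$ words. $\square$

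### 3.5 Computational complexity

**Theorem 4** *In the model of Section 1, let $\log_2n\le s\le\sqrt{n\log_2n}$. On every instance, degenerate or not, the algorithm writes a complete list in which no region occurs twice. It uses $O(s)$ words and $O(n^3\log^2n/s^2)$ expected time. Within the same bounds, every pair $(P,|S_P|)$ with $P\in V$ can be written exactly once.*

*Proof.* By Lemma 4, Step 3 writes each region that meets no fence once. Step 4 writes one region for each subset occurring among the other regions. So the list is complete and no region is repeated. Every step uses $O(s)$ words.

Steps 1 and 2 take $O(\rho^2n)$ expected time. In Step 3, loading, clipping and processing the endpoints of the curves take $O(n+s\log s)$ time per trapezoid. Rule 2 takes $O(s)$ time per door, by merging two sorted lists and searching the graph of overlaps. Elsewhere, gaps are merged only at the $n$ rightmost points of the circumferences, and each union takes $O(s)$ time. An intersection $P$ inside a trapezoid costs $O(|T_P|\log s)$, and $\sum_P|T_P|\le2n(n-1)$. Step 4 makes $O(\rho^2)$ comparisons, each bounded by Lemma 5. Since $s\log s=O(n)$, the total is

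$$O(\rho^2n+n^2\log n)=O(n^3\log^2n/s^2).$$

For the last statement, each $P\in V$ falls into exactly one of three cases.

*Case I: $P$ is inside a trapezoid.* Then $P$ is an event of the sweep. We store with each gap the number of circumferences covering it. This number is initialized while the trapezoid is loaded, and it changes by one across each curve. It yields $|S_P|$ in $O(|T_P|)$ time.

*Case II: $P$ is on a wall.* Each wall lies in the left side of exactly one trapezoid, from which it is found in $O(\rho)$ time. One scan of the input and a sort of the $O(s)$ intersections along the wall give its points of $V$ and their covering numbers.

*Case III: $P$ is on a sampled circumference.* The at most $2n$ points of $V$ on each sampled circumference are processed in angular order, in batches of $s$ distinct points. One scan with a balanced search tree selects the next batch. Any other circumference covers a cyclic interval of the batch, so a second scan, with binary searches and difference counters, gives all values $|S_P|$. A scan of the sample discards the points that lie on a sampled circumference of smaller index. The total time is $O(\rho\cdot(n/s)\cdot n\log s)$, which is within the bound. $\square$

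With $M=\Theta(s\log n)$ bits, the time in Theorem 4 is $O(n^3\log^4n/M^2)$. At the largest value of $s$ it is $O(n^2\log n)$. Theorems 2 and 3 are therefore tight within a factor $O(\log^4n)$ for all $M$ above a constant times $\log^2n$.

## 4 Conclusions

With read-only input and write-only output, the memory needed to enumerate the regions in Righini's $O(n^2\log n)$ time, in expectation and without repetitions, is $\sqrt n$ up to logarithmic factors. Below this threshold the time grows as $n^3/M^2$, again up to logarithmic factors.

The same threshold marks the limit of his conclusion about degeneracy. When $n$ repetitions are tolerated, non-degenerate instances take quadratic time with logarithmic memory, while degenerate ones can take nearly cubic time. In particular, no perturbation scheme can close this gap, because removing the surplus regions it creates is subject to Theorem 2.

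Two questions are left open.

**Logarithmic factors and randomness.** A factor $O(\log^4n)$ separates the two bounds, and the algorithm uses randomness to choose its sample. It would be interesting to obtain a deterministic algorithm with the same trade-off and to determine the exact logarithmic factors.

**Optimization without enumeration.** The lower bounds concern the enumeration problem studied in [20], and their proofs use the size of its output. They give no lower bound for algorithms that return only an optimal location. The time-memory trade-off for that problem is not settled here.
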